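# The cost of dimensionality estimation without distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The intrinsic dimension $d$ of a dataset can be recovered from its unweighted $k$-nearest neighbor graph. We ask how much of the graph has to be read. With distances, $O(d^2)$ measurements suffice. Without them, even given unlimited data, the best choice of $k$ and an adaptive algorithm, the answer is $(2/\sqrt3)^d$ up to a polynomial factor. For every fixed $k\ge2$, and for $k\to\infty$, its exact order is $1/S(d)$, where $S$ is the spherical cap function of Kleindessner and von Luxburg. Sampling triangles attains this cost, whereas their two estimators need at least its square. If one instead reads sorted neighbor lists from the top, the base drops from $1.1547\ldots$ to $1.11509\ldots$, a root of $x^3(4-x)=4$.

## 1 INTRODUCTION

This paper is about the amount of ordinal information needed to identify the dimension of a dataset. Several consistent estimators use only an unweighted neighborhood graph (Brito et al., 2013; Kleindessner and von Luxburg, 2015; Serra and Mandjes, 2017; Atamanchuk et al., 2023). Kleindessner and von Luxburg compare two of them. Their estimator $E_{\rm DP}$ inverts the function $2^{-d}$, and their estimator $E_{\rm CAP}$ inverts

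$$S(d)=I_{3/4}\Big(\frac{d+1}2,\frac12\Big)\asymp d^{-1/2}(3/4)^{d/2},$$

the fraction of a ball covered by a congruent ball centered on its boundary. One reason they give for preferring $E_{\rm CAP}$ is that $S$ flattens more slowly.

Could a third idea do better still, perhaps with no exponential loss at all? This matters when each entry of the graph is a human judgment that has to be paid for. To our knowledge, no lower bound on this cost is available. Existing bounds concern estimation from coordinates as the sample grows (Kim et al., 2019), detection of geometry from a whole graph on a sphere (Bubeck et al., 2016; Du et al., 2026), or nearest neighbor search by graph exploration (Lu, 2026). The deterioration with $d$ noted by Serra and Mandjes and by Atamanchuk et al. concerns their particular estimators.

We show that $1/S(d)$ is a barrier for every estimator, and we find the corresponding barrier for sorted lists. The proofs compare the graph with the Poisson weighted infinite tree (Aldous and Steele, 2004), which Holroyd et al. (2020) established as a local limit of high-dimensional Poisson processes. Here the comparison has to survive an exponentially long adaptive exploration, up to the sharp exponent, with $k$ possibly exponential too.

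## 2 OUR ESTIMATORS

**Setup and problem statement.** Let $G$ be the directed, unweighted kNN-graph on $n$ independent points from a density $f$ on $\mathbb R^d$. Either $k$ is fixed, or $k\to\infty$ with $k=o(n)$, which we abbreviate as $k=\infty$. As in graph property testing (Kaufman et al., 2004), an algorithm may make three kinds of queries:

- draw a uniformly random vertex;
- read the next entry in the neighbor list of a known vertex;
- ask whether $i\to j$, for two known vertices (an *adjacency query*).

The lists are in independent, uniformly random order. In the *sorted model*, each list is ordered by distance, $k=\infty$, and only the first two kinds of queries are allowed.

Let $Q(d,k)$ be the least number of queries with which a randomized algorithm can tell dimension $d$ from dimension $d+1$, with success probability at least $2/3-o(1)$ as $n\to\infty$. Define $Q_{\rm sort}(d)$ likewise. The limit in $n$ is always taken first.

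We normalize volume so that a ball of radius $r$ has volume $r^d$. The *size* of a vector or edge $z$ is $\|z\|^d$, and $B(x;t)$ is the ball with center $x$ and volume $t$.

### 2.1 Estimator based on Triangles

A *trial* draws a vertex, reads two of its neighbors $j,l$, and asks whether $j\to l$. Let $p_k(d)$ be the limiting success probability. For independent uniform points $U_1,U_2$ of the unit ball,

$$p_\infty(d)=P(\|U_1+U_2\|\le1)=\tfrac32S(d).\tag{1}$$

The second equality is in Atamanchuk et al. (2023), who use this triangle frequency for graphs with a fixed connection radius. Repeat trials until the $L$-th success. If this takes $T$ trials, put

$$E_{\rm TRI}=\arg\min_{d'\in\mathbb N}\big|\log\big(p_k(d')\,T/L\big)\big|.$$

### 2.2 Test based on Ranks

Sorted lists allow us to look for triangles with two short sides. Let $\sigma=1.11509\ldots$ be the smaller positive root of $x^3(4-x)=4$, and let $m=\lceil\sqrt d\,\sigma^{d/2}\rceil$. Draw a vertex $i$ and read its first $m^2$ neighbors. For each of the first $m$ of them, read its own first $m$ neighbors. Let $N$ count how many of these latter entries are among the $m^2$ neighbors of $i$.

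Let $\Lambda_d(r)$ be the volume of the intersection of two unit balls with centers at distance $r$, and put

$$\mu_{d'}=m^2\int_0^m\Lambda_{d'}(v^{1/d'})\,dv.$$

The test answers $d$ if $N\ge0.95\mu_d$, and $d+1$ otherwise.

### 2.3 First Comparison with $E_{\rm DP}$ and $E_{\rm CAP}$

Both earlier estimators invert a ratio of neighborhood counts that is always at least $1/(k+1)$. To round to $d$, they therefore need $k+1\ge2^{d-1/2}$ and $k+1\ge1/S(d-1/2)$, respectively. Evaluating either at one vertex reads $k+k^2$ list entries.

With distances, the logarithm of the ratio of the second to the first neighbor distance is asymptotically exponential with mean $1/d$ (Levina and Bickel, 2005; Facco et al., 2017). So $O(d^2)$ such ratios identify $d$.

| Method | Cost, up to polynomial factors |
|---|---|
| $E_{\rm DP}$ | at least $4^d$ |
| $E_{\rm CAP}$ | at least $(4/3)^d$ |
| $E_{\rm TRI}$ | $(2/\sqrt3)^d$, optimal |
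| Rank test, sorted lists | $\sigma^d$, optimal |
| With distances | polynomial |

## 3 OPTIMALITY

We treat flat, noiseless data. The only **regularity assumption** is that $f$ is continuous almost everywhere. Below, $C$ denotes absolute constants that may change between occurrences.

**Main Theorem (Query complexity of dimension estimation)**

*(a) For all sufficiently large $d$ and every finite $k\ge1$,*

$$Q(d,k)\ge\frac1{C\min(k,d)^C\,S(d)},\qquad Q(d,\infty)\ge\frac2{9S(d)}.$$

*(b) Let $2\le k\le\infty$, $0<\delta<1/2$ and $L=\lceil C\log(1/\delta)\rceil$. For $d\ge d_0(k)$, with probability at least $1-\delta-o(1)$, the estimator $E_{\rm TRI}$ returns $d$ within $C_kL/S(d)$ queries. One may take $d_0(\infty)=1$.*

*(c) For all sufficiently large $d$, we have $d^{-C}\sigma^d\le Q_{\rm sort}(d)\le Cd\,\sigma^d$.*

*The lower bounds hold even if the densities in the two dimensions are fixed and known.*

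In particular, $\min_kQ(d,k)=(2/\sqrt3)^{d+O(\log d)}$.

The proof is divided into a proposition and several lemmas. The *transcript* of an algorithm is its sequence of answers, with vertices named in order of appearance. By exchangeability, the original labels carry no further information. For lower bounds we fix the algorithm's random bits and let $q$ bound its number of queries. We use the multivariate Mecke formula, and Harris's inequality that decreasing events of a Poisson process are positively correlated (Last and Penrose, 2017, Theorems 4.4 and 20.4).

**Proposition 1 (Large sample limit)** *For finite $k$, and for sorted lists, the transcript converges in law to that of the following **Poisson model**: each random vertex is a point added at the origin of a new copy of $\mathbb R^d$, which carries an independent Poisson process of intensity one.*

*For unsorted lists with $k=\infty$, the limit is the **ball model**: each random vertex again opens a new copy of $\mathbb R^d$, each list entry is a new uniform point of the unit ball around the queried vertex, and adjacency means distance at most one.*

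**Proof:** The randomly drawn vertices lie, with probability tending to one, at distinct continuity points where $f>0$. Rescale around each so that the intensity there is one. On bounded sets the samples converge in total variation to independent Poisson processes, and $q$ queries explore an almost surely bounded region.

For unsorted lists with $k=\infty$, rescale to intensity $k$ instead. The law of large numbers holds uniformly over the balls in any bounded region, by a finite net argument. Hence the kNN-radii there tend uniformly to one, and a random unread neighbor becomes uniform in the unit ball. □

In the lemmas, $d$ is sufficiently large. In the next two, $X_1,X_2,\ldots$ have prescribed sizes and independent uniform directions.

**Lemma 2 (Closing a triangle)** *If $X_1,X_2$ have sizes $a,b$, then the size of $X_1+X_2$ has a density in $c$ satisfying*

$$D_d(a,b,c)\le K_d(abc)^{-1/3},\qquad K_d\sim\tfrac49S(d).$$

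*For fixed $a,b,c>0$, the ratio of the two sides tends to one as $d\to\infty$.*

**Proof:** The cosine of the angle has density $c_d(1-u^2)^{(d-3)/2}$. Let the triangle have side lengths $r_1,r_2,r_3$ and area $A$. The cosine rule gives

$$D_d=(c_d/d)(2A)^{d-3}(r_1r_2r_3)^{2-d}.$$

The product of the sines of a triangle's angles is at most $(\sqrt3/2)^3$, so $2A\le(\sqrt3/2)(r_1r_2r_3)^{2/3}$, with equality in the equilateral case. This proves the bound with $K_d=(c_d/d)(\sqrt3/2)^{d-3}$.

For fixed sizes, $r_i=1+O(1/d)$, so the area inequality loses only a factor $1-O(d^{-2})$. This proves the limit. Finally, integrate over $[0,1]^3$ and use (1) to get $\frac32S(d)\sim\frac{27}8K_d$. □

**Lemma 3 (Closing a longer cycle)** *Let $\ell\le4$, let $X_i$ have size $t_i\le2^dt_0$, and let $\gamma_0,\dots,\gamma_\ell>0$ sum to one. For every $y$,*

$$P\big(y+X_1+\dots+X_\ell\in B(0;t_0)\big)\le CY^dt_0\prod_{i=0}^\ell t_i^{-\gamma_i},\qquad Y^2=\prod_{i=0}^\ell\frac{\gamma_i^{\gamma_i}}{(1-\gamma_i)^{1-\gamma_i}}.\tag{2}$$

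**Proof:** The sharp Young inequality (Beckner, 1975), iterated, states that

$$\|f_0*\dots*f_\ell\|_\infty\le Y^d\prod_i\|f_i\|_{1/(1-\gamma_i)}.$$

Applied to indicators of balls, it gives (2) for vectors $U_i$ uniform in $B(0;t_i)$. Couple $U_i$ to have the direction of $X_i$. With probability at least $2^{-\ell}$, independently of the directions, $\|U_i-X_i\|\le\|X_i\|/d$ for all $i$. Enlarging the target ball to absorb these errors multiplies its volume by at most $e^{2\ell}$. □

Put $\pi_2=S(d)$, $\pi_3=(16/27)^{d/2}$, and $\pi_\ell=(125/256)^{d/2}$ for $\ell\ge4$. Lemma 2, and Lemma 3 with equal exponents, give for every $\ell\ge2$

$$P\big(X_1+\dots+X_\ell\in B(0;t_0)\big)\le C\pi_\ell\prod_{i\le\ell'}(t_0/t_i)^{1/(\ell'+1)},\qquad\ell'=\min(\ell,4).\tag{3}$$

Triangles turn out to be optimal because $(4/3)^{5/3}\cdot\frac{16}{27}<1$ and $(4/3)^2\cdot\frac{125}{256}<1$. These inequalities imply

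$$d\,q^{2/3}\pi_3+q\pi_4\le CS(d)\qquad\text{for }q\le1/S(d).\tag{4}$$

For sorted lists we use the exponents $(1-2\beta,\beta,\beta)$, where $\beta=(2-\sigma)/(4-\sigma)=0.3067\ldots$ Their constant $Y_*$ satisfies $Y_*^2=\sigma^{1-2\beta}(4-\sigma)/4$, that is,

$$Y_*=\sigma^{-(1+\beta)}.\tag{5}$$

**The tree model.** Give every vertex $u$, at position $x_u$, its *own* independent Poisson process. Its *candidates* are its own points and its parent, if it has one. Its list consists of the $k$ nearest candidates. An own point that is read becomes a child of $u$. Each random vertex starts a new tree in a new copy of $\mathbb R^d$.

The sizes of the own points, seen from $x_u$, form a unit Poisson process $\Gamma_1<\Gamma_2<\cdots$ on the half-line. Hence the law $P_T$ of the transcript does not depend on $d$. We use two facts repeatedly:

- Given all sizes and the transcript, the directions are independent and uniform.
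- When a vertex is discovered, its own process and those of its descendants are independent of the past.

Write $\rm dist$ for distance in the discovered forest. Pairs in different trees contribute nothing to the sums below. Write $\rm TV$ for the total variation distance between the transcripts of the Poisson and tree models. We bound it one transcript at a time, as in Patarin's (2008) coefficient method.

**Lemma 4 (Sorted lists: only collisions matter)** *In the sorted tree model, let $\alpha_u$ be the size of the last edge read at $u$, or zero if there is none. Call $(u,w)$ a collision if ${\rm dist}(u,w)\ge2$ and $x_w\in B(x_u;\alpha_u)$. Then ${\rm TV}\le P_T(\text{some collision})$.*

**Proof:** Fix a tree transcript $\tau$. By the Mecke formula, $P_T(\tau)$ is the integral of $\exp(-\sum_u\alpha_u)$ over positions that respect the reported orders, with each unreported parent outside its child's ball. The probability of $\tau$ in the Poisson model is the integral of $\exp(-{\rm vol}\bigcup_uB(x_u;\alpha_u))$ over those same positions that have no collision. It is therefore at least $P_T(\tau,\text{no collision})$. Sum over $\tau$. □

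**Lemma 5 (Sorted lists: collisions are rare)** *In the sorted model, ${\rm TV}\le d^Cq\sigma^{-d}$.*

**Proof:** Assume $q\le\sigma^d$. Let $a_u$ be the number of entries read at $u$. If $u$ is the $r_u$-th child of its parent, let $t_u$ be the size of the edge between them. Call an edge *short* if its size is below $d^{-2}$. Let $\mathcal G$ be the event that every component of short edges has at most $d$ edges and, for all $u$,

$$\alpha_u\le3d^2a_u,\qquad\max(t_u,d^{-2})\ge r_u/(4d^4).$$

The displayed conditions hold if $r/2-d^2\le\Gamma_r\le2r+d^2$ for all $r$ at every discovered vertex. A short component lies in a Galton–Watson tree with Poisson offspring of mean $d^{-2}$. Poisson tail bounds thus give $P_T(\mathcal G^c)\le Cqe^{-d}$.

Condition on the transcript, the sizes of the edges that are not short, and the order of the sizes within each short component. This determines whether $\mathcal G$ holds. On $\mathcal G$, the density in Lemma 4 shows that the sizes in a short component have, up to a bounded density factor, the law of at most $d$ uniform order statistics on $[0,d^{-2}]$. Consequently $(r_u/t_u)^{3/4}$ has conditional mean at most $d^C$ for every edge.

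We apply (2) and (3) to a ball around $u$ with $t_0=3d^2a_u$. The edge exponents will total at most $3/4$. By Hölder's inequality we may therefore replace each edge size $t_w$ by $r_w$, and $t_0$ by $a_u$, at a cost of $d^C$. There are four kinds of collision.

1. A grandchild of $v$ lies in the ball of $v$. Give the ball exponent $1-2\beta$ and both edges exponent $\beta$.
2. A sibling $w$ of $u$ lies in the ball of $u$. Give the edge to $w$ exponent $1-2\beta$, and the ball and the other edge exponent $\beta$.
3. The grandparent of $u$ lies in its ball. By (3), these contribute at most $d^CqS(d)$.
4. The distance is at least three. Using three edges and equal exponents in (2), these contribute at most $d^Cq^2\pi_3$.

After summing over the grandchild or the sibling, the first two kinds each contribute at most

$$d^CY_*^d\sum_va_v^{2\beta}\sum_{u\text{ child of }v}a_u^{1-\beta}r_u^{-\beta}.$$

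Let $b_v$ be the sum of $a_u$ over the children of $v$. By Hölder's inequality the inner sum is at most $b_v^{1-\beta}(1+\log q)^\beta$. Moreover,

$$\sum_va_v^{2\beta}b_v^{1-\beta}\le q^\beta\sum_va_v^\beta b_v^{1-\beta}\le q^{1+\beta}.$$

By (5), this contribution is at most $d^C(q\sigma^{-d})^{1+\beta}$. The last two kinds are also within the claimed bound, because $\sigma<2/\sqrt3$ and $\sigma^4<27/16$. □

**Lemma 6 (Short unsorted lists)** *For every finite $k$, ${\rm TV}\le Ck^CqS(d)$.*

**Proof:** Assume $q\le1/S(d)$. Simulate each list or adjacency query by reading the $k$ nearest neighbors of the vertex in sorted order. This discovers at most $kq$ vertices, and Lemma 4 applies.

From a vertex $v$, follow the $k$ nearest own points for five generations. Let $W_v$ be the ratio of the largest to the smallest edge size encountered. The eighth moment of the largest and the moment of order $-8/9$ of the smallest are at most $Ck^C$. Hölder's inequality gives $EW_v^{4/5}\le Ck^C$, also conditionally on the past when $v$ is discovered.

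Charge a pair $(u,w)$ at distance $\ell\ge2$ to the highest vertex $v$ on the first $\min(\ell,4)$ edges from $u$ to $w$. By (3), its collision probability given the sizes is at most $C\pi_\ell W_v^{4/5}$. Each $v$ is charged by at most $Ck^C$ pairs with $\ell\le3$ and at most $Ck^Cq$ others. Thus ${\rm TV}\le Ck^Cq(\pi_2+\pi_3+q\pi_4)$. Apply (4). □

For large $k$ we cannot afford to reveal whole lists. The difficulty is that overlapping neighborhoods make the unobserved kNN-radii dependent.

**Lemma 7 (Long unsorted lists)** *For $d^3\le k<\infty$, ${\rm TV}\le Cd\,qS(d)$.*

**Proof:** Assume $q\le1/S(d)$. With each new child, reveal for free whether its parent is in its list. Call the edge *mutual* if so, and let $M$ be the set of children for which it is not.

Let $t_u$ be the size of the edge from $u$ to its parent. The known out-neighbors of $u$ are its children, together with its parent if that edge is mutual. Let $k-j_u$ be their number and $\alpha_u$ the largest size of their edges, or zero if there are none. Put $B_u=B(x_u;2k)$, and let $\eta_u$ be the own process of $u$ without its children. Define the margins

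$$g_u=j_u+1-\eta_u\big(B(x_u;\alpha_u)\big),\qquad g'_u=\eta_u\big(B(x_u;t_u)\big)-j_u+1\quad(u\in M).$$

*Step 1: comparing the models.* Fix a tree transcript $\tau$. The Mecke formula gives

$$P_T(\tau)=c(\tau)\int P(\text{all margins are positive})\,dx.\tag{6}$$

Here the positions satisfy $t_u>\alpha_u$ for $u\in M$, and inside the integral the $\eta_u$ are independent Poisson processes. The factor $c(\tau)$ is the probability that the random list orders put the read entries in their observed places.

Fix a total order $\prec$ on the vertices, depending only on $\tau$. Let $F_u$ count the vertices $w$ with ${\rm dist}(u,w)\ge2$ and $x_w\in B_u$. Put

$$\Delta_u=F_u+\sum_{w\in M,\ w\prec u}\eta_w(B_w\cap B_u),\qquad\Delta'_u=\sum_{w\prec u}\eta_u(B_u\cap B_w).$$

Call an outcome *safe* if:

- (i) all edges have size at most $2k$, and $x_w\notin B_u$ for every adjacency query $(u,w)$ with ${\rm dist}(u,w)\ge2$;
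- (ii) $\Delta_u<g_u$ for all $u$, and $\Delta'_u<g'_u$ for all $u\in M$.

In the Poisson model, let $E_\tau$ be the event that the queries of $\tau$ produce its list entries and mutuality marks, and that (i) holds. These events are disjoint. The probability of $E_\tau$ is an integral like (6), with the same $c(\tau)$ but a single process $\eta$. For positions satisfying (i), it is sufficient that

$$\eta\big(B(x_u;\alpha_u)\big)\le j_u-F_u\quad\text{for all }u,\qquad\eta\big(B(x_u;t_u)\cap V_u\big)\ge j_u\quad\text{for }u\in M,\tag{7}$$

where $V_u=B_u\setminus\bigcup_{w\prec u}B_w$.

The sets $V_u$ are disjoint, so we may take $\eta=\eta_u$ on $V_u$ for $u\in M$. Condition on $\eta$ in $V=\bigcup_{u\in M}V_u$. This decides the second family of events in (7). The first family is decreasing in the remaining process. By Harris's inequality, its probability can only fall if each $u$ uses its own independent process $\eta_u$ outside $V$.

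After this replacement, (ii) implies (7), because $V_w$ misses $B_u$ whenever $u\prec w$. Hence $P(E_\tau)\ge P_T(\tau,\text{safe})$.

On $E_\tau$ the actual transcript is $\tau$, unless some discovered vertex has a kNN-ball of volume above $2k$. All these vertices lie within distance $q(2k)^{1/d}$ of a root. By the Mecke formula, the probability that any point in that range has so large a ball is at most $q(1+2kq^d)e^{-k/4}\le qS(d)$. Therefore

$${\rm TV}\le P_T(\text{unsafe})+qS(d).$$

*Step 2: typical radii.* From now on we work in the tree model. Let $\rho_u$ be the size of the $(k+1)$-st candidate of $u$, which lies between $\Gamma_k$ and $\Gamma_{k+1}$. Given the past and these radii, the unread own points in the list of $u$ have independent uniform sizes on $[0,\rho_u]$. Let $\mathcal G$ be the event that

$$|\rho_u-k|\le d\sqrt k\ \text{ and }\ \eta_u(B_u)\le3k\ \text{ for all }u,\qquad|M|\le8qd/\sqrt k+d.$$

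When the radii are in this range, a child in $M$ needs $t_u\ge k-d\sqrt k$. This has conditional probability at most $4d/\sqrt k$. Chernoff bounds give $P_T(\mathcal G^c)\le Cqe^{-d}$.

Let $\mathcal F$ record $\tau$, the radii, and, for each discovered vertex, the sizes of the candidates outside its list. It determines $\mathcal G$ and every $g'_u$. Given $\mathcal F$, the remaining sizes are independent and uniform: on $[0,\rho_u]$ for an unread own entry of $u$, and on $[0,\min(\rho_u,\rho_w)]$ for a mutual edge $uw$. Indeed, varying them in these ranges changes no list and no radius, and leaves the density underlying (6) constant.

*Step 3: margins are rarely small.* Put

$$H_u=E\big[(1/g_u+1_{u\in M}/g'_u)1_{\mathcal G}\mid\tau\big]\le2,\qquad H=\sum_uH_u.$$

We claim that

$$EH\le Cq(\log k)/k.\tag{8}$$

Let $\phi(r)=1/(k+1-r)$ for $r\le k$ and $\phi(r)=1/(r-k)$ for $r>k$. Then $1/g_u$ is $\phi$ of the rank of the farthest known out-neighbor of $u$, or $1/(k+1)$ if there is none. Similarly, $1/g'_u$ is $\phi$ of the rank of its parent.

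At most $2q/k$ vertices have more than half of their list read, and they contribute at most $4q/k$. For the other vertices it suffices to sum $\phi$ over the ranks of their incident edges.

At the parent's end, a newly read edge is uniformly ranked among at least $k/2-1$ unread own entries. At the child's end, its rank is $1+{\rm Poisson}(t)$, with $t$ uniform on $[0,\rho]$, and we may restrict to $\rho\ge k/2$. Each rank then has probability at most $1/\rho$. In both cases the conditional mean of $\phi$ is at most $C(\log k)/k$. This proves (8).

*Step 4: choosing the order.* Let $\prec$ list the vertices by decreasing $H_u$. Given all sizes, Markov's inequality bounds the probability that (ii) fails by

$$\sum_uE[\Delta_u\mid\text{sizes}]/g_u+\sum_{u\in M}E[\Delta'_u\mid\text{sizes}]/g'_u.$$

Bound each point's contribution using (3) with $t_0=2k$. On $\mathcal G$, each size involved is either $\mathcal F$-measurable and at least $k/2$, or conditionally uniform on an interval $[0,\rho]$ with $\rho\ge k/2$. So the product in (3) has bounded conditional mean.

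In the terms of $\Delta_u$, this product decreases with the edge sizes and does not involve $\eta_u$, whereas $1/g_u$ increases with the edge sizes. Harris's inequality for independent variables bounds the mean of their product by the product of their means. In the terms of $\Delta'_u$, the factor $1/g'_u$ is $\mathcal F$-measurable. Applying (3) also to (i), we obtain

$$P_T(\text{unsafe},\mathcal G\mid\tau)\le C\big(qS(d)+\Sigma_1+k\Sigma_2\big),$$

where

$$\Sigma_1=\sum_{{\rm dist}(u,w)\ge2}H_u\,\pi_{{\rm dist}(u,w)},\qquad\Sigma_2=\sum_{w\in M}\sum_{u\ne w}\min(H_u,H_w)\,\pi_{{\rm dist}(u,w)+1}.$$

The minimum appears because each overlap is charged to the later vertex in the order.

*Step 5: counting pairs.* A vertex has at most $k$ relatives that are siblings or its grandparent. It also has at most $k$ that are uncles or its great-grandparent. There are at most $q$ grandparent–grandchild pairs. Assigning each close pair to an endpoint of greatest depth gives

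$$\Sigma_1\le(kH+2q)\pi_2+\min(qH,4qk)\pi_3+qH\pi_4,$$

$$\Sigma_2\le2H\pi_2+2\min(k,|M|)H\pi_3+qH\pi_4.$$

Suppose first that $k\le2^d$. Then $E[kH]\le Cdq$ by (8). Also $\min(qH,4qk)\le2q\sqrt{kH}$, and $\min(k,|M|)\le9dq^{2/3}$ on $\mathcal G$. Taking expectations gives

$${\rm TV}\le Cdq\big(\pi_2+dq^{2/3}\pi_3+q\pi_4\big),$$

and (4) finishes this case.

If $k>2^d$, then $P_T(M\ne\emptyset,\mathcal G)\le4qd/\sqrt k\le CqS(d)$. When $M$ is empty, $\Sigma_2=0$ and $\Sigma_1\le CqHS(d)$. Finally, $EH\le C$ by (8). □

**Lemma 8 (The rank test succeeds)** *In the Poisson model, both error probabilities of the test in Section 2.2 tend to zero as $d\to\infty$.*

**Proof:** We first compare the means. Laplace's method for the cap volume gives, uniformly for $1\le r\le1.1$,

$$\Lambda_d(r)\sim\frac{4(1-r^2/4)^{(d+1)/2}}{r\sqrt{2\pi d}}.$$

Let $\psi(x)=x^3(1-x/4)$, so that $\psi(\sigma)=1$ and $\sigma\psi'(\sigma)=2+2\beta>2$. Then

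$$\mu_d\ge m^3\Lambda_d(m^{1/d})\ge\frac{\psi(m^{2/d})^{d/2}}{C\sqrt d}\ge\frac{\sqrt d}C.$$

For $1\le v\le m$ and $r=v^{1/d}$, the same asymptotic formula gives

$$\frac{\Lambda_{d+1}(v^{1/(d+1)})}{\Lambda_d(v^{1/d})}=\sqrt{1-r^2/4}\;r^{r^2/(4-r^2)}+o(1)\le0.91.$$

The range $v\le1$ contributes $\frac32m^2S(d+1)=o(1)$ to $\mu_{d+1}$. Hence $\mu_{d+1}\le0.91\mu_d+o(1)$.

Now work in dimension $d'\in\{d,d+1\}$. For fixed $\theta$ near one, let $N_\theta$ count ordered pairs $(y,z)$ of distinct Poisson points such that $y$ and $z-y$ have size at most $\theta m$, and $z$ has size at most $\theta m^2$. By scaling, $EN_\theta=\theta^2\mu_{d'}$. Expanding the second moment by the Mecke formula gives

$${\rm Var}\,N_\theta\le C\Big(\mu_{d'}+\int_{B(0;m)}{\rm vol}\big(B(y;m)\cap B(0;m^2)\big)^2dy+\int{\rm vol}\big(B(z;m)\cap B(0;m)\big)^2dz\Big).$$

If $y$ has size $t$, then (2) bounds the first volume by $CY_*^dm^{1+3\beta}t^{-\beta}$. By (5), the first integral is at most $C(Y_*^dm^{2+2\beta})^2/m=o(1)$. The sharp Young inequality bounds the second by $m^3\pi_3=o(1)$. Thus $N_\theta=\theta^2\mu_{d'}+o_P(\mu_d)$.

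Finally, fix $\varepsilon>0$. By Mecke and Chernoff bounds, with probability tending to one the $m$-th neighbor of every point in $B(0;2m)$ has size within $(1\pm\varepsilon)m$. Likewise, the $m^2$-th neighbor of the origin has size within $(1\pm\varepsilon)m^2$. Then $N_{1-\varepsilon}\le N\le N_{1+\varepsilon}$, and it suffices to take $\varepsilon=0.01$. □

**Proof of the Main Theorem:** By Proposition 1 we may work in the limit models. A successful test requires the transcript laws in dimensions $d$ and $d+1$ to be at total variation distance at least $1/3$.

(a) For finite $k$, compare both laws with $P_T$. Use Lemma 6 if $k<(d+1)^3$, and Lemma 7 otherwise.

For $k=\infty$, consider the single transcript in which every list entry is new and only parent–child pairs are adjacent. Anderson's (1955) inequality says that shifting a centered ball cannot increase its mass under a symmetric log-concave density. Applied to $U_1+U_2$ and combined with (1), it shows that each query deviates from this transcript with probability at most $\frac32S(d)$, in either dimension. So $\frac32qS(d)\ge\frac13$.

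(b) For finite $k\ge2$, the Mecke formula gives

$$k(k-1)p_k(d)=\int D_d(a,b,c)R_d(a,b,c)\,da\,db\,dc.$$

Here $R_d$ is the probability of $i\to j$, $i\to l$ and $j\to l$ when a triangle with side sizes $a,b,c$ is added to the process. It is at most $P({\rm Poisson}(\max(a,b,c))\le k)$.

The event depends on the counts in two balls of fixed volumes, whose intersection has volume tending to zero. So $R_d$ has a positive limit. Lemma 2 and dominated convergence give $p_k(d)\sim\kappa_kS(d)$ with $0<\kappa_k<\infty$.

All $p_k(d')$ are positive, and $S(d+1)/S(d)\to\sqrt3/2$. Hence, for $d\ge d_0(k)$, the value $\log p_k(d)$ differs from every other $\log p_k(d')$ by at least an absolute constant. For $k=\infty$ this holds for all $d$, by (1) and the strict monotonicity of $S$. The trials are independent in the limit, so a Chernoff bound for $T$ proves (b).

(c) The lower bound follows from Lemma 5. The upper bound follows from Lemma 8, since the test makes $2m^2+1$ queries. □

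## 4 DISCUSSION

The function $S$ was introduced to define one estimator, but it governs all estimators that query the unweighted graph. Two neighbors per point already give the best exponential rate. Sorting the lists helps, but only by changing the base.

The two kinds of access in the theorem cannot be merged. Allow both sorted lists and adjacency queries, take $k=\lfloor2^{d/2}\rfloor$, and run the trial of Section 2.1 in dimension $d+b$, where $b\in\{0,1\}$. Let $t_1,t_2$ be the sizes of the first two edges and $\vartheta$ their angle. Outside an event of probability $O(d^{-2})$, we have $|\log t_i|\le2\log d$, and the relevant kNN-ball has volume $k(1+O(k^{-1/3}))$. The trial then succeeds when

$$\cos\vartheta\ge\frac{\log(t_1t_2)+b\log2}d+O\Big(\frac{\log^2d}{d^2}\Big).$$

The law of $(t_1,t_2)$ does not depend on the dimension, and the independent variable $\cos\vartheta$ has density asymptotic to $\sqrt{d/2\pi}$ in this range. The two success probabilities therefore differ by $(\log2+o(1))/\sqrt{2\pi d}$, and $O(d)$ queries separate the dimensions.

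Three matters remain open. We have not removed the factor $\min(k,d)^C$, so the exact order uniformly in $k$ is not established. Part (c) does not cover jumping directly to a neighbor of prescribed rank. Finally, our bounds count queries to an arbitrarily large sample. They do not determine the sample size needed when the whole graph is visible, which Atamanchuk et al. (2023) ask about for graphs with a fixed radius.
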